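\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Ranking with Constraints: Rounding to Within Three Slots per Publisher and Applications to Fair Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much is lost when a fractional ranking that satisfies $T$ linear traffic constraints is replaced by an actual ranking. We show that every fractional bipartite matching can be rounded so that the values of all the constraints are reproduced exactly by a matching together with fewer than three extra edges per constraint, taken from the support of that constraint. When the constraints belong to different publishers, each publisher therefore loses less than three slots, whatever the number of publishers, slots and sessions. For arbitrary constraints the error is $O(T)$. This is optimal, and improves on the bound $O(T^2)$ known for multi-budgeted matching.

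As a consequence, for every partition $E_1,\ldots,E_T$ of the edges of $K_{m,m}$, some perfect matching contains at least $\lfloor |E_t|/m\rfloor-2$ edges of every part. This is within one edge of the bound conjectured by Aharoni, Alon, Berger, Chudnovsky, Kotlar, Loebl and Ziv. Earlier errors grew with the number or the size of the parts. The rounding can be realized as a lottery that nearly preserves the marginals, and it extends to non-bipartite graphs. For the intersection of two matroids we obtain error $O(T)$, and a deterministic polynomial-time algorithm whose loss per publisher is polylogarithmic.
\end{abstract}

\section{Introduction}
This paper concerns the gap between constrained ranking and its linear programming relaxation. In the traffic-shaping problem of Shah, Soni and Chevalier \cite{SSC}, each of $n$ sessions requires an assignment of $m$ documents to $m$ slots. The goal is to maximize engagement while honoring $T$ commitments, such as a number of clicks promised to each publisher. Their algorithm and their benchmark both come from a linear program in which permutation matrices are relaxed to doubly stochastic matrices.

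A portal can only display permutations, so this approach depends on the relaxation being accurate. It is asserted in \cite{SSC} that the hindsight optimum is itself integral and that rounding is unnecessary. This fails once the commitments bind (see Sec.~\ref{sec:examples}). Counting tight constraints shows that at most $T$ sessions need be fractional, but this only bounds the error by $T$ entire pages, or $Tm$ slots. It says nothing about a single page, or about a small publisher among many.

The difficulty is specific to having many slots. A fractional ranking can contain a long alternating cycle, and choosing one side of the cycle moves many documents at once. One can instead cut the cycle and choose different sides on different arcs, at the price of an empty slot for each pair of cuts. The question is how many cuts are needed, and which publishers pay for them. We show that a constant loss per publisher always suffices.

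\textbf{Comparison to related work:} Randomized roundings of fractional matchings were given by Arora, Frieze and Kaplan \cite{AFK}, Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}, and Bansal \cite{Bansal}. Their additive errors grow polynomially with the size of the matching or with the values of the constraints. Grandoni, Ravi, Singh and Zenklusen \cite{GRSZ} obtained an error independent of these quantities. They merge $T+1$ matchings one at a time using a necklace-splitting theorem, and lose $O(T^2)$ edges. For matroid intersection, a single budget is treated in \cite{BBGS}, and several budgets are treated with a multiplicative loss in \cite{CVZ}.

The same question arises in combinatorics as \emph{fair representation}. Aharoni et al.\ \cite{AABCKLZ} conjectured that for every partition $E_1,\ldots,E_T$ of the edges of $K_{m,m}$, some perfect matching $M$ satisfies
\begin{equation}\label{eq:conj}
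|M\cap E_t|\ \geq\ \lfloor |E_t|/m\rfloor-1\qquad\text{for all } t.
\end{equation}
(They also asked for strict inequality for all but one $t$. That stronger form contains Stein's conjecture, which is false \cite{PS}.) Alon \cite{Alon} proved a version with an error exponential in $T$, and Othman and Berger \cite{OB} made the error polynomial. Hogan, Scott and Tsarev \cite{HST} obtained a total error of $O(T^2)$ for colour-balanced perfect matchings. To our knowledge, no error bound independent of both $T$ and $m$ was known. The version for two matroids is studied in \cite{ABKZ}.

In market design, Budish et al.\ \cite{BCKM} showed that a fractional assignment can be implemented by a lottery that respects two laminar families of quotas. In a ranking, documents and slots already use up both families. Akbarpour and Nikzad \cite{AN} handle further constraints up to Chernoff-type deviations.

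Our proofs use several known ideas. Rounding one binary digit at a time is standard in discrepancy theory \cite{LSV}. Halving a bipartite graph along trails goes back to Gabow \cite{Gabow}, and repeated random halving is applied to Stein's problem in \cite{CCHMP}. Our splitting lemma is a weighted form, with overlapping supports, of the theorems on cycles and paths in \cite{AABCKLZ} and in Alishahi and Meunier \cite{AM}, who also iterate their theorem. We derive it from the Hobby--Rice theorem \cite{HR}. Our polynomial-time algorithm follows the split-and-resolve scheme of Alon and Graur \cite{AG}. The gain over \cite{GRSZ} comes from splitting all the trails of one binary digit at once, so that the losses form a geometric series, and from charging every deleted edge to a constraint that contains it.

Our contributions are as follows:
\begin{itemize}[leftmargin=*]
\item \textbf{Constant loss:} Each constraint is charged less than three edges from its own support. The constant cannot be lower than two.
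\item \textbf{Integrality gap:} With $T$ arbitrary constraints, the worst-case additive error of the ranking relaxation is $\Theta(T)$ slots.
\item \textbf{Fair representation:} Inequality \eqref{eq:conj} holds with $2$ in place of $1$. We do not prove \eqref{eq:conj} itself.
\item \textbf{Efficiency and flexibility:} A polylogarithmic charge is achievable in deterministic polynomial time for any number of constraints, and for the intersection of any two matroids.
\end{itemize}

\textbf{Notation:} We write $[T]=\{1,\ldots,T\}$, and $\one_M$ for the indicator vector of a set $M$. Graphs are finite and may have parallel edges. The \emph{degree} of a vector $x\in\R^E$ at a vertex is the sum of its entries on the incident edges. A \emph{fractional matching} is a vector $x\geq0$ with all degrees at most $1$. A vector is \emph{balanced} if all its degrees are $0$. For $A\in\R^{T\times E}$ we denote row $t$ by $a_t$, the support of $a_t$ by $E_t$, and column $e$ by $A_e$. Throughout, $T\geq1$ and the rows of $A$ are nonzero.

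\section{Formulation}\label{sec:formulation}
Let $E$ be the edge set of $n$ disjoint copies of $K_{m,m}$. The edge $(k,d,p)$ stands for showing document $d$ in slot $p$ of session $k$. Its engagement is $c_e\in[0,1]$ and its contribution to commitment $t$ is $A_{te}\in[0,1]$. Our unit is thus the largest contribution of one \emph{slot}. The relaxation used in \cite{SSC} is
\begin{equation}\label{opt:P}
\begin{split}
\underset{x\geq 0}{\text{maximize}} & \qquad \langle c,x\rangle\\
\text{subject to} & \qquad Ax\geq b,\\
& \qquad \text{all degrees of $x$ equal } 1.
\end{split}
\end{equation}
We call its value $\OPT$. Any matching can be completed to a ranking of every session, and doing so decreases neither engagement nor deliveries. It is therefore enough to round $x$ to a matching.

We measure the quality of a rounding in a way that makes sense for any ground set $E$ and any real matrix $A$. Given $x\in\R^E$ and $M\subseteq E$, a \emph{correction} for $M$ is a list of vectors $z^1,\ldots,z^T\geq0$, with $z^t$ supported on $E_t$, such that
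\begin{equation}\label{eq:correction}
A(\one_M+z)=Ax,\qquad\text{where } z:=z^1+\cdots+z^T.
\end{equation}
We call $\|z^t\|_1$ the \emph{charge} of constraint $t$. One may think of $z^t$ as extra impressions of type $t$ that would restore the fractional totals exactly.

Let $\Delta_t$ be the number of indices $s\in[T]$, including $t$, with $E_s\cap E_t\neq\emptyset$. If $|A_{te}|\leq1$ throughout and all charges are less than $K$, then
\begin{equation}\label{eq:error}
|\langle a_t,x\rangle-\langle a_t,\one_M\rangle|=\Big|\sum_{s}\langle a_t,z^s\rangle\Big|<K\Delta_t .
\end{equation}
Always $\Delta_t\leq T$. If each constraint counts the clicks of one publisher and each document has one publisher, then $\Delta_t=1$.

\section{The Algorithm}\label{sec:algorithm}
Algorithm~\ref{alg:round} first removes all cycles from the support of $x$. It then clears the binary digits of $x$, starting with the least significant. Its two subroutines are supplied by Lemmas~\ref{lemma:split} and~\ref{lemma:open}.

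\begin{algorithm}[!ht]
\caption{Rounding a fractional ranking}
\label{alg:round}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} A fractional matching $x$ of a bipartite graph, a matrix $A$, a precision $J$.
\WHILE{some balanced $v\neq0$ on the support of $x$ has $Av=0$}
\STATE Move $x$ to one of the two endpoints of the segment $\{x+\theta v:\ x+\theta v\geq0\}$, chosen at random with mean $x$.\label{step:walk}
\ENDWHILE
\STATE Set $x_e:=0$ on the set $F$ given by Lemma~\ref{lemma:open}.\label{step:open}
\STATE Round every $x_e$ down to a multiple of $2^{-J}$.\label{step:trunc}
\FOR{$\delta=2^{-J},2^{-J+1},\ldots,1/2$}
\STATE Call $e$ \emph{odd} if $x_e/\delta$ is odd. At each vertex, pair up the odd edges, leaving at most one unpaired.
\STATE List the odd edges as $e_1,\ldots,e_N$ so that paired edges are consecutive.\label{step:list}
\STATE Apply Lemma~\ref{lemma:split} to the columns $(-1)^iA_{e_i}$ to obtain $y$ and $Z$. Draw a uniform sign $\xi$.
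\STATE Add $\delta\xi(-1)^iy_i$ to $x_{e_i}$ for $i\notin Z$. Subtract $\delta$ from $x_{e_i}$ for $i\in Z$.\label{step:update}
\ENDFOR
\STATE {\bfseries Output:} The matching $\{e: x_e=1\}$.
\end{algorithmic}
\end{algorithm}

At each digit the odd edges form paths, along which we round alternately up and down. The alternation may change phase at the positions in $Z$, which we call cuts, and the edge at a cut is always rounded down. Lemma~\ref{lemma:split} places the cuts so that all $T$ constraints balance and each constraint is responsible for at most one cut. A cut costs at most $2\delta$, so all the digits together cost less than $2$ per constraint. Step~\ref{step:open} costs less than $1$ more.

For fixed $T$ the algorithm takes time polynomial in the input size and $J$. Indeed, one can try every set $Z$ of at most $T$ positions and every choice of signs between them, and solve a linear program for the remaining entries of $y$. When $T$ is part of the input, the closely related problem of splitting a cycle fairly is PPA-complete \cite{Haviv}. Theorem~\ref{thm:matroid} gives a different algorithm for that regime.

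\section{Examples}\label{sec:examples}
Two examples show which losses are unavoidable.

\subsection{The loss per constraint}\label{sec:ex1}
Fix $\epsilon\in(0,1)$ and take $r\geq2/\epsilon$ disjoint paths with three edges each. Let $x$ be $\epsilon$ on the middle edges and $1-\epsilon$ on the outer edges. For each path, one constraint counts its two outer edges. A last constraint counts all the middle edges. The supports are disjoint, and every constraint has value at least $2-2\epsilon$ at $x$.

A matching that uses a middle edge misses both outer edges of that path. So every matching gives the value $0$ to some constraint, whose charge is then at least $2-2\epsilon$. Similar examples are known for rainbow matchings \cite{GRWW}.

\subsection{The loss in engagement}\label{sec:ex2}
Take one session with $m=2LT$, containing $T$ disjoint cycles of length $4L$. Colour each cycle alternately red and blue. Publisher $t$ owns the documents of cycle $t$, receives one click from each of its red edges, and is promised $b_t=L$ clicks. Put $\eta=L^{-1/2}$. Engagement is $1$ on blue edges, $1-\eta$ on red edges, and $0$ elsewhere. The vector equal to $1/2$ on the cycles is feasible for \eqref{opt:P} and earns $2L-\eta L$ per cycle.

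Consider a ranking that gives every publisher at least $L-D$ clicks, where $0\leq D<L$. Suppose it uses $\rho$ red edges of a given cycle. If $\rho=2L$, it earns $2L-2\eta L\leq 2L-\eta L-1$ there. Otherwise $0<\rho<2L$, so it uses at most $2L-1$ edges of the cycle and earns at most $2L-1-\eta(L-D)$. Its total engagement is therefore at most
\begin{equation}\label{eq:lower}
\OPT-T\big(1-D/\sqrt{L}\big).
\end{equation}
Letting $L\to\infty$, almost $T$ units of engagement are lost, however large the permitted shortfall $D$ is.

\section{Theoretical Guarantees}\label{sec:theory}
The two theorems below make no assumption on the signs or sizes of the entries of $A$.

\begin{theorem}\label{thm:main}
Let $x$ be a convex combination of matchings of a graph with edge set $E$, and let $A\in\R^{T\times E}$. There is a random matching $M$, with a random correction $z^1,\ldots,z^T$, such that \eqref{eq:correction} holds in every outcome,
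$$\E[\one_M+z]=x,$$
and the following hold for every $t\in[T]$:
\begin{enumerate}
\item If the support of $x$ is a forest, then $\|z^t\|_1\leq2$ in every outcome and $\E\|z^t\|_1\leq1$.
\item If the graph is bipartite, then $\|z^t\|_1<3$ in every outcome and $\E\|z^t\|_1<2$.
\item In any graph, $\|z^t\|_1\leq6$ in every outcome and $\E\|z^t\|_1\leq4$.
\end{enumerate}
\end{theorem}

Recall that in a bipartite graph the convex combinations of matchings are exactly the fractional matchings.

\begin{theorem}\label{thm:matroid}
Let $x$ lie in the independent set polytopes of two matroids on $E$, and let $A\in\R^{T\times E}$. Put $\ell=1+\log_2|E|$.
\begin{enumerate}
\item Some common independent set has a correction with $\|z\|_1<8T$.
\item Given independence oracles and rational $x$, $A$ and $c$, a deterministic polynomial-time algorithm finds a common independent set $M$ and a correction such that $\langle c,\one_M+z\rangle\geq\langle c,x\rangle$ and
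$$\|z\|_1\leq112\,T\ell,\qquad \|z^t\|_1\leq224\,\ell\,(1+\lceil\log_2T\rceil)\quad\text{for all }t.$$
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ranking}
Suppose that \eqref{opt:P} is feasible.
\begin{enumerate}
\item There are rankings with engagement greater than $\OPT-2T$ that deliver more than $b_t-3\Delta_t$ to every commitment $t$.
\item Let $\epsilon\in(0,1]$. If \eqref{opt:P} remains feasible when each $b_t$ is raised by $3\Delta_t/\epsilon$, then there are rankings that meet every commitment and have engagement greater than $(1-\epsilon)\OPT-2T$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:fair}
Let $E_1,\ldots,E_T$ partition the edges of a simple graph $G$.
\begin{enumerate}
\item If $G=K_{m,m}$, some perfect matching has $|M\cap E_t|\geq\lfloor|E_t|/m\rfloor-2$ for all $t$.
\item If $G$ has maximum degree $D$, some matching has $|M\cap E_t|\geq|E_t|/(D+1)-6$ for all $t$.
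\item If $G=K_{2m}$, some perfect matching has $\sum_t\big||M\cap E_t|-|E_t|/(2m-1)\big|\leq8T$.
\end{enumerate}
\end{corollary}

The proofs are in Sec.~\ref{sec:proof}.

\noindent\textbf{Remarks}

\noindent(1) By Sec.~\ref{sec:ex1}, the constant $2$ for forests is sharp, and the best constant for bipartite graphs lies between $2$ and $3$. By \eqref{eq:lower}, the engagement loss in Corollary~\ref{cor:ranking} is optimal up to a factor of two. Taking $D=T$ in \eqref{eq:lower} shows that no rounding keeps the objective and all $T$ constraints within $o(T)$ of their fractional values.

\noindent(2) The overlap $\Delta_t$ in \eqref{eq:error} cannot be replaced by a function of the number of nonzero entries per column. If engagement is treated as one more constraint in Sec.~\ref{sec:ex2}, every column has at most two nonzero entries, and the error is still of order $T$.

\noindent(3) Theorem~\ref{thm:main} is a Birkhoff--von Neumann theorem with a third family of quotas. Suppose the supports $E_t$ are disjoint. Every edge is chosen with probability at most $x_e$, the probabilities in each $E_t$ fall short by less than $2$ in total, and \emph{every} matching in the lottery satisfies \eqref{eq:error} with $K=3$. Exact marginals are incompatible with a bounded error, since in Sec.~\ref{sec:ex2} they force each cycle to be all red or all blue.

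\noindent(4) Theorem~\ref{thm:matroid} includes bipartite matching. It also covers hard diversity rules when there are more documents than slots. One matroid allows one document per slot, and the other allows each document once and caps the number of displayed documents on each topic.

\section{Conclusion}
We have shown that the relaxation behind price-based traffic-shaping is accurate to a constant number of slots per publisher, and we have determined its additive gap for general constraints up to a constant factor. These results concern rounding, and do not change the statistical cost of learning prices online. Some questions remain open:
\begin{itemize}
\item Is the best constant for bipartite graphs equal to $2$? Charges strictly below $2$ would prove \eqref{eq:conj}. Our extra unit is spent only on removing cycles.
\item Is a constant charge possible for the intersection of two matroids?
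\item Can a constant charge be achieved in time polynomial in $T$?
\end{itemize}

\section{Proofs}\label{sec:proof}
We start with three lemmas. The first uses the Hobby--Rice theorem \cite{HR}: for any $r$ integrable real functions $f_1,\ldots,f_r$ on an interval, there is a step function $\sigma$ with values $\pm1$ and at most $r$ sign changes such that $\int\sigma f_t=0$ for all $t$. We need to know, in addition, that each sign change can be attributed to a different function.

\begin{lemma}\label{lemma:split}
For every $W\in\R^{T\times N}$ there are $y\in[-1,1]^N$, a set $Z\subseteq[N]$ and an injection $\phi:Z\to[T]$ such that:
\begin{enumerate}
\item $Wy=0$.
\item $y_i\in\{-1,1\}$ for $i\notin Z$, and $y_i=y_{i+1}$ whenever $i,i+1\in[N]\setminus Z$.
\item $W_{\phi(i),i}\neq0$ for all $i\in Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that the nonzero entries of $W$ are algebraically independent over $\mathbb{Q}$. Indeed, any $W$ is a limit of such matrices with the same zero pattern. Along a subsequence, $Z$ and $\phi$ are constant and $y$ converges, and the three properties pass to the limit.

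Keep a maximal linearly independent set of rows, say $r$ of them. It suffices to satisfy the equations of these rows. If $r=0$, take $y$ to be all ones and $Z=\emptyset$. Otherwise apply the Hobby--Rice theorem on $[0,N]$ to the functions $f_t$ that equal $W_{ti}$ on $(i-1,i)$. Put $y_i=\int_{i-1}^i\sigma$, and let $Z$ be the set of $i$ such that $\sigma$ changes sign inside the open interval $(i-1,i)$. Then $Wy=0$, $|Z|\leq r$, and $y_i=\pm1$ for $i\notin Z$.

Join row $t$ to $i\in Z$ when $W_{ti}\neq0$. We claim that the $r$ rows can be matched into $Z$. If not, Hall's theorem gives a set $Q$ of rows whose neighborhood $Z'\subseteq Z$ has fewer than $|Q|$ elements. Choose $Q$ minimal. For every $t\in Q$, the set $Q\setminus\{t\}$ then satisfies Hall's condition and can be matched into $Z'$. Hence $|Z'|=|Q|-1$, and $\det W_{Q\setminus\{t\},Z'}$ is a nonzero polynomial in the nonzero entries of $W$. (An empty determinant equals $1$.)

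The rows in $Q$ are linearly independent, so they are not all supported on $Z'$. Choose $t\in Q$ and $j\notin Z'$ with $W_{tj}\neq0$. By the definition of $Z'$ we have $j\notin Z$. Let
$$u=\sum_{i\notin Z}y_iW_{Q,i}.$$
Since $Wy=0$, the vector $u$ lies in the column span of $W_{Q,Z'}$. Thus the square matrix $[\,W_{Q,Z'}\mid u\,]$ has determinant $0$. The coefficients $y_i$ in $u$ are $\pm1$, so this determinant is an integer polynomial in the nonzero entries of $W$. The coefficient of $W_{tj}$ in it is $\pm\det W_{Q\setminus\{t\},Z'}$, so the polynomial is nonzero. This contradicts algebraic independence and proves the claim.

It follows that $|Z|=r$, and the matching defines $\phi$. The intervals indexed by $Z$ now account for all the sign changes of $\sigma$. So $\sigma$ does not change sign at an integer, which gives property 2.
\end{proof}

\begin{lemma}\label{lemma:open}
Let $x$ be a fractional matching of a bipartite graph, with support $S$. Suppose that no nonzero balanced vector $v$ supported on $S$ has $Av=0$. Then there are $F\subseteq S$ and an injection $\psi:F\to[T]$ such that $S\setminus F$ is a forest, and every $e\in F$ satisfies $e\in E_{\psi(e)}$ and $x_e<1$.
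\end{lemma}
\begin{proof}
Let the columns of $B\in\R^{E\times r}$ be a basis of the balanced vectors supported on $S$. By hypothesis $AB$ has rank $r$, so some set $Q$ of $r$ rows has $\det(A_{Q,E}B)\neq0$. By the Cauchy--Binet formula there is a set $F$ of $r$ edges with
$$\det A_{Q,F}\neq0\qquad\text{and}\qquad\det B_{F,[r]}\neq0 .$$
(If $r=0$, take $F=\emptyset$.) A nonzero term in the expansion of the first determinant gives $\psi$.

The second determinant shows that no nonzero balanced vector supported on $S$ vanishes on $F$. Every cycle is even, and so supports an alternating $\pm1$ vector, which is balanced. Hence $S\setminus F$ contains no cycle. Finally, each $e\in F$ lies in the support of a column of $B$. So $e\in S$ and $e$ shares a vertex with another edge of $S$, which gives $x_e<1$.
\end{proof}

The last lemma says that an extreme point of the matroid problem consists almost entirely of alternating paths and cycles. We use the standard facts \cite{Schrijver} that the independent set polytope of a matroid is $\{x\geq0: x(S)\leq\mathrm{rank}(S)\text{ for all }S\}$, and that the sets $S$ that are tight at a point of this polytope are closed under union and intersection.

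\begin{lemma}\label{lemma:vertex}
Let $P$ be the intersection of the independent set polytopes of two matroids on $E$, and let $x$ be a vertex of $\{x'\in P:Ax'=Ax\}$. Let $F=\{e:0<x_e<1\}$, and let $r$ be the number of $t$ with $E_t\cap F\neq\emptyset$. There are two families $\Pi_1,\Pi_2$, each consisting of disjoint pairs of elements of $F$, with the following properties. Here $X$ is the set of elements of $F$ that are not covered by both families.
\begin{enumerate}
\item The multigraph on $F$ whose edges are the pairs consists of at most $3r$ paths and even cycles. In particular $|X|\leq6r$.
\item $x_e+x_f=1$ for every pair $\{e,f\}$.
\item If $x'\geq0$ agrees with $x$ outside $F$, is at most $x$ on $X$, and has $x'_e+x'_f\leq1$ for every pair, then $x'\in P$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each matroid take a maximal chain $\emptyset=S_0\subset\cdots\subset S_h$ of tight sets, and call the sets $S_j\setminus S_{j-1}$ layers. If $S$ is tight, then $S\subseteq S_h$, and the tight set $(S\cap S_j)\cup S_{j-1}$ equals $S_{j-1}$ or $S_j$. So every tight set is a union of layers. Call the nonempty intersections of $F$ with layers \emph{blocks}. The sum of $x$ over a block is an integer, so each block has at least two elements. Let $\Pi_i$ consist of the two-element blocks of matroid $i$. Property 2 follows.

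The pairs form $p$ paths, including isolated elements, and $q$ cycles. The cycles alternate between $\Pi_1$ and $\Pi_2$. There are $|F|-p$ pairs. Exactly $2p$ choices of $(e,i)\in F\times\{1,2\}$ have $e$ uncovered by $\Pi_i$, so there are at most $2p/3$ larger blocks.

A vector supported on $F$ that has zero sum on every block and lies in the kernel of $A$ must vanish, because $x$ is a vertex. These equations therefore have rank $|F|$. Each cycle gives one dependency among its own pair equations. Hence
$$|F|\leq(|F|-p-q)+2p/3+r .$$
Thus $p+3q\leq3r$, which proves property 1.

For property 3, fix one matroid and put $S_{h+1}=E$. For $1\leq j\leq h+1$, let $\mathcal{M}_j$ be obtained by restricting to $S_j$ and contracting $S_{j-1}$. Since $S_{j-1}$ is tight, the restriction of $x$ to $S_j\setminus S_{j-1}$ lies in the polytope of $\mathcal{M}_j$. A union of independent sets of the $\mathcal{M}_j$ is independent, so it suffices to prove the same for $x'$.

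If the fractional elements of $S_j\setminus S_{j-1}$ do not form one of this matroid's pairs, they lie in $X$. Then $x'\leq x$ on this set, and we are done. Suppose that they form a pair $\{e,f\}$, and let $I$ be the set of elements of the layer where $x=1$. Writing the restriction of $x$ as a convex combination of independent sets shows that $I\cup\{e\}$ and $I\cup\{f\}$ are independent in $\mathcal{M}_j$. The restriction of $x'$ is a convex combination of these two sets and $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We modify $x$ in steps, starting from $z^t=0$. Each step preserves $A(x+z)$ exactly and preserves $x+z$ in expectation. At the end $x$ is the indicator vector of a matching.

\medskip\noindent\textbf{Part 1.} Suppose first that all entries of $x$ are multiples of $2^{-J}$. We analyze one pass through the second loop of Algorithm~\ref{alg:round}. At its start, $x$ is a fractional matching supported on a forest, and its entries are multiples of $\delta\leq1/2$.

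Each odd edge is paired with at most one edge at each of its two endpoints. The pairings therefore link the odd edges into trails. A forest has no closed trail, so listing the trails one after another gives the order required in step~\ref{step:list}.

Let $y,Z,\phi$ be given by Lemma~\ref{lemma:split}. Define $v_{e_i}=\xi(-1)^iy_i$, and $v_e=0$ on all other edges. Then $Av=0$ and $\E v=0$. Step~\ref{step:update} replaces $x$ by $x+\delta v$, except that $x_{e_i}$ becomes $x_{e_i}-\delta$ for $i\in Z$. For each $i\in Z$ we add the difference
$$\delta(1+v_{e_i})\in[0,2\delta]$$
to coordinate $e_i$ of $z^{\phi(i)}$. This is allowed because $e_i\in E_{\phi(i)}$. Thus $x+z$ changes by exactly $\delta v$. Since $\phi$ is injective, every charge grows by at most $2\delta$, and by at most $\delta$ in expectation.

Every odd edge changes by $\pm\delta$, so the new entries of $x$ are non-negative multiples of $2\delta$. The support does not grow. We check the degrees. Consider a pair $e_i,e_{i+1}$ at a vertex. If neither index is in $Z$, then $y_i=y_{i+1}$ and the two changes cancel. Otherwise one of the changes is $-\delta$, so their sum is at most $0$. Hence a degree can increase only at a vertex with an unpaired odd edge, and then by at most $\delta$. The old degree of such a vertex is an odd multiple of $\delta$. As $1/\delta$ is even, it is at most $1-\delta$. So $x$ remains a fractional matching.

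After the pass with $\delta=1/2$, the vector $x$ is integral. The values of $\delta$ sum to less than $1$, which gives both bounds.

For general $x$, apply this result to $x^{(J)}=2^{-J}\lfloor2^Jx\rfloor$. The outcomes $(M,z^1,\ldots,z^T)$ lie in a compact set independent of $J$, so their laws converge weakly along a subsequence. In the limit, $\E[\one_M+z]=x$ and $\E\|A(\one_M+z)-Ax\|=0$, and the bounds on the charges persist. Finally, replace each $z^t$ by $\E[z^t\mid M]$. This preserves all the conclusions and leaves finitely many outcomes.

\medskip\noindent\textbf{Part 2.} A nonzero balanced vector has entries of both signs, so the segment in step~\ref{step:walk} is bounded and contains $x$ in its interior. That step preserves the degrees and $Ax$, preserves $x$ in expectation, and shrinks the support. So the first loop ends, and Lemma~\ref{lemma:open} then applies.

For each $e\in F$, move the value $x_e$ from $x$ to $z^{\psi(e)}$. This leaves $x+z$ unchanged and makes every charge less than $1$. The support of $x$ is now a forest, and Part 1 completes the proof.

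\medskip\noindent\textbf{Part 3.} By the limiting argument in Part 1, we may assume that $x$ is the average of a list of $2^J$ matchings. We repeatedly halve the list.

Suppose that it has $2h$ members, and group them into $h$ pairs. The union of two matchings is bipartite. Let $G^*$ be the disjoint union of these $h$ bipartite graphs. On the part that comes from a pair $M',M''$, put $x^*=(\one_{M'}+\one_{M''})/2$. Give every edge of $G^*$ the column of $A$ belonging to the edge that it copies. Let $\pi$ be the linear map that sums a vector over the copies of each edge, so that $x=\pi(x^*)/h$.

Apply Part 2 once to all of $G^*$. The resulting matching $M^*$ is a list of $h$ matchings of the original graph, with average $\pi(\one_{M^*})/h$. Take this as the new list, and add $\pi(z^{*t})/h$ to $z^t$, where $z^{*1},\ldots,z^{*T}$ is the correction for $M^*$. This preserves $A(x+z)$, and preserves $x+z$ in expectation. Each charge grows by less than $3/h$, and by less than $2/h$ in expectation. Summing over $h=2^{J-1},\ldots,2,1$ gives the bounds $6$ and $4$.
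\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
\textbf{Part 1.} Move $x$ to a vertex of $\{x'\in P:Ax'=Ax\}$ and apply Lemma~\ref{lemma:vertex}. Set $x$ to $0$ on $X$. For each $e\in X$ with $A_e\neq0$, put the removed value in any $z^t$ with $e\in E_t$. This costs at most $6T$ in total.

View each element of $F\setminus X$ as an edge joining its pair in $\Pi_1$ to its pair in $\Pi_2$. Then $x$ is a fractional matching of this bipartite graph. Part 2 of Theorem~\ref{thm:main} has an outcome whose total charge is less than $2T$. By property 3 of the lemma, that matching together with the elements where $x=1$ is a common independent set.

\medskip\noindent\textbf{Part 2.} The algorithm works in rounds. It never changes a coordinate of $x$ that is already $0$ or $1$. It preserves $A(x+z)$ and never decreases $\langle c,x+z\rangle$.

A round begins by moving $x$ to a vertex of $\{x'\in P:Ax'=Ax\}$ that maximizes $\langle c,x'\rangle$ on the face where the integral coordinates are fixed. Apply Lemma~\ref{lemma:vertex}. Let $N_t=|E_t\cap F|$, and call the $r$ rows with $N_t>0$ \emph{active}. If $r=0$, then $F$ is empty by property 1, and we stop. Otherwise we perform two steps.

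\emph{Cutting.} List $F$ component by component, following each path or cycle. Give each element the weight
$$\omega_e=\sum_{t:\,e\in E_t}1/N_t .$$
The total weight is $r$. Lay out the elements in order as consecutive intervals of lengths $\omega_e$ in $[0,r]$. Divide the interval of $e$ into parts of lengths $1/N_t$, labelled by the rows $t$ with $e\in E_t$. Each active label occupies total length $1$.

Divide $[0,r]$ into windows of length $1/56$. Any $h$ windows overlap, in positive length, parts with at least $h/56$ different labels. By Hall's theorem we can choose an overlapping part for every window so that each label is used at most $56$ times. \emph{Cut} the element $e$ of each chosen part by moving its value from $x$ to $z^t$, where $t$ is the label of the part. An element chosen several times is moved once. The charge of each active row grows by at most $56$.

\emph{Re-solving.} A \emph{run} is a maximal sequence of consecutive uncut elements in the list of one component. The interval of a run contains no whole window, so its weight is at most $2/56$. Call a run \emph{inner} if it has a cut element on both sides within that list. Each component has at most two other runs, so at most $6r$ runs are not inner.

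An inner run is disjoint from $X$, and the values of $x$ along it alternate between some $\theta$ and $1-\theta$. By property 3 of the lemma, the parameters $\theta$ of the inner runs can vary independently over $[0,1]$ without leaving $P$. Preserving $Ax$ imposes $r$ linear equations on them. Move to a vertex of this slice of the cube that maximizes $\langle c,x\rangle$. At most $r$ inner runs remain fractional.

We now bound the number of rounds. Let $N'_t$ be the number of fractional elements of $E_t$ after the round. At most $7r$ runs are fractional, so
$$\sum_{t\text{ active}}\frac{N'_t}{N_t}\leq7r\cdot\frac{2}{56}=\frac r4 .$$
Hence at least half of the active rows have $N'_t\leq N_t/2$. This can happen to a given row at most $\ell$ times. The sum of $r$ over all rounds is therefore at most $2T\ell$, which gives $\|z\|_1\leq112T\ell$.

The set of active rows only shrinks. So the rounds with $2^{i-1}<r\leq2^i$ involve at most $2^i$ rows, and each such round halves more than $2^{i-2}$ of them. There are at most $4\ell$ of these rounds. Summing over $0\leq i\leq\lceil\log_2T\rceil$ and multiplying by $56$ bounds each charge as claimed.

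Optimal vertices and maximal chains of tight sets can be found in polynomial time from independence oracles, by linear programming and submodular minimization \cite{Schrijver}. Each linear program multiplies the common denominator of $x$ by an integer whose length is polynomial in the original input size. So the algorithm runs in polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ranking}]
Apply Part 2 of Theorem~\ref{thm:main} to an optimal solution $x^*$ of \eqref{opt:P}. By \eqref{eq:error}, every outcome delivers more than $b_t-3\Delta_t$ to commitment $t$. Moreover,
$$\E\langle c,\one_M\rangle=\OPT-\E\langle c,z\rangle>\OPT-2T .$$
Take the best outcome and complete it to a ranking of every session. This proves the first statement.

For the second, let $x^\circ$ be feasible for the raised commitments, and round $(1-\epsilon)x^*+\epsilon x^\circ$ in the same way. This point delivers at least $b_t+3\Delta_t$ to each commitment and has engagement at least $(1-\epsilon)\OPT$.
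\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fair}]
Discard empty parts and let $a_t=\one_{E_t}$. Then \eqref{eq:correction} reads $|M\cap E_t|=x(E_t)-\|z^t\|_1$.

For $K_{m,m}$, take $x=1/m$ on every edge. Part 2 of Theorem~\ref{thm:main} gives a matching with $|M\cap E_t|>|E_t|/m-3$ for all $t$. Since the left side is an integer, it is at least $\lfloor|E_t|/m\rfloor-2$. Extend $M$ to a perfect matching.

For a graph of maximum degree $D$, Vizing's theorem partitions the edges into $D+1$ matchings. So Part 3 of Theorem~\ref{thm:main} applies to $x=1/(D+1)$.

For $K_{2m}$, the vector $x=1/(2m-1)$ is the average of all perfect matchings. Part 3 has an outcome with $\|z\|_1\leq4T$. After extending it to a perfect matching, the deficits of the parts still sum to at most $4T$. The surpluses have the same sum as the deficits, because the matching has $m=x(E)$ edges.
\end{proof}

\end{document}
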